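\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,cite}

\newcommand{\dm}{\mathsf{d_{max}}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mSc}{\mathcal{S}^{c}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\EP}{\mathsf{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\ep}{\epsilon}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{definition}[theorem]{\bf Definition}
\newtheorem{corollary}[theorem]{\bf Corollary}
\newtheorem{remark}[theorem]{\bf Remark}
\allowdisplaybreaks[4]

\begin{document}

\title{The Worst-Case Price of Separation on the Time-Asynchronous Gaussian Multiple Access Relay Channel Is One Bit for Three or More Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider lossless transmission of $K$ correlated discrete memoryless sources over a Gaussian multiple access relay channel whose transmitters have unknown offsets of at most $\dm(n)$ symbols, where $\dm(n)\to\infty$ and $\dm(n)/n\to0$. Separate source and channel coding is known to be optimal on this channel under gain conditions on the links to the relay. We determine how much it can lose without them. For every $K\ge3$, the worst-case loss over all gains and sources is exactly one bit per complex channel use. More precisely, margins of $\lambda$ bits in the broadcast cuts and $\delta$ bits in the multiple access cuts guarantee that separate coding succeeds, for all gains and sources, if and only if $2^{-\lambda}+2^{-\delta}\le1$. The main step is an outer bound for independent messages on a family of such channels, valid for arbitrary codes and relay operations. We also show that, already for two users, separation can fail when the gain conditions are relaxed by any factor smaller than one. The joint code in this case uses time reversal to cancel interference at the relay for all offsets.
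\end{abstract}

\section{Introduction}

Transmitters that observe correlated sources can cooperate without talking to each other, and the most familiar form of this cooperation needs a common clock. If $K$ synchronized users with equal powers and gains hold the same source, beamforming multiplies their received power by $K$, which is worth $\log K$ bits at high signal-to-noise ratio. Compressing the sources into independent messages gives up this gain. When the clocks are not aligned the gain is lost anyway, and one may hope that separating source coding from channel coding then costs nothing.

The suboptimality of separation on a synchronous multiple access channel (MAC) goes back to \cite{CES}. Separation is optimal for the Gaussian MAC with phases unknown to the transmitters \cite{AKC}. For the Gaussian multiple access relay channel (MARC) with unknown phases or fading, it is optimal when the links to the relay are strong enough \cite{SAM,MDG1}, and in \cite{SAM} it is conjectured to be optimal for all gains in the phase-incoherent model. A discrete synchronous MARC on which separation fails is given in \cite{MDG2}.

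Ebrahimzadeh Saffar, Badiei Khuzani and Mitran \cite{SKM} studied the Gaussian time-asynchronous MARC (TA-MARC), with offsets that are unbounded but small compared with the block length, as in \cite{CMP}. They proved an outer bound without beamforming gain for all channels. They also showed that separate coding attains it under gain conditions which ensure that the relay can decode whatever the destination can. Their result leaves open what happens for other gains.

To show that separation fails there, one must bound the capacity region for independent messages, which is unknown even for one user. The cut-set bound is known to be loose for single-source Gaussian relay channels \cite{WO,LO,EGN}. Closest to our converse in spirit is \cite[Remark 6]{EGN}: on a discrete relay channel of the form $p(y|x,x_r)p(y_r|x)$, a single source can reach the multiple access cut only if partial decode-and-forward reaches it. In the other direction, quantization at the relays comes within a constant of the cut-set bound \cite{ADT,LKEC}. These works concern channel coding and do not compare separate with joint coding.

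In this paper, we find the exact worst-case loss of separation on the TA-MARC for every $K\ge3$. It is one bit (Corollary \ref{cor:bit}), and this is the symmetric point of a sharp tradeoff $2^{-\lambda}+2^{-\delta}=1$ between the margins in the two families of cuts (Theorem \ref{thm:main}). In terms of power, separation can fail even if every transmitter is boosted by any given amount below $10\log_{10}2\approx3$~dB (Corollary \ref{cor:power}). For two users, we show that the gain conditions of \cite{SKM} cannot be weakened by any constant factor (Theorem \ref{thm:two}).

All our examples rest on one mechanism. User 1 reaches the destination only through the relay. User 2 reaches the destination directly, at a rate too high for the relay to decode, and so interferes with user 1 at the relay. A second user who knows the source of user 2 can help the relay remove this interference, without a common clock. With independent messages, either the relay forwards some of its noise or user 2 uses a signal of reduced entropy, and both cost sum rate. We bound the two costs together using Courtade's strong entropy power inequality \cite{Courtade} and a transportation argument that follows Polyanskiy and Wu \cite{PW}. The matching achievability combines known tools: noisy network coding \cite{LKEC} and a polymatroid argument in the manner of Han \cite{Han}.

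Section \ref{sec:problem} gives the model and a key lemma. Section \ref{sec:converse} contains the converse results and Section \ref{sec:ach} the coding schemes. They are combined in Section \ref{sec:thms}, and Section \ref{sec:concl} concludes.

\section{Problem Statement and a Key Lemma}\label{sec:problem}

{\em Notation}: Logarithms are to base 2, and $[1,K]=\{1,\dots,K\}$. Unless stated otherwise, $\mS$ ranges over the nonempty subsets of $[1,K]$. We write $\mSc=[1,K]\setminus\mS$ and $x(\mS)=\sum_{\ell\in\mS}x_\ell$. The entropy power of a random vector $X\in\mathbb{C}^n$ given $Q$ is $\EP(X|Q)=(\pi e)^{-1}2^{h(X|Q)/n}$. Thus $\EP(X)\le\frac1n\E\|X-\E X\|^2$. The symbol $G_v$ denotes a $\CN(0,vI_n)$ vector independent of all other variables.

We use the model of \cite{SKM}, with the powers and the noise variance absorbed into the gains. User $\ell\in[1,K]$ observes the $\ell$th component of a finite alphabet memoryless source $U=(U_1,\dots,U_K)$, and transmitter $K+1$ is the relay. For $0\le i<n+\dm$, the relay and the destination receive
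\begin{align*}
Y_\sR[i]=\sum_{\ell=1}^{K}g_{\ell\sR}X_\ell[i-d_\ell]+Z_\sR[i],\qquad
Y_\sD[i]=\sum_{\ell=1}^{K+1}g_{\ell\sD}X_\ell[i-d_\ell]+Z_\sD[i].
\end{align*}
The noises are independent $\CN(0,1)$ variables, and $X_\ell[i]=0$ unless $0\le i<n$. The offsets $d_\ell\in\{0,\dots,\dm\}$ are known only to the destination. Throughout, $\dm=\dm(n)\to\infty$ and $\dm/n\to0$.

\begin{definition}
A joint code of length $n$ maps $U_\ell^n$ to $X_\ell\in\mathbb{C}^n$ for $\ell\le K$, computes $X_{K+1}[i]$ from $Y_\sR[0],\dots,Y_\sR[i-1]$, and estimates $U^n$ from $Y_\sD$ and the offsets. It must satisfy $\E\|X_\ell\|^2\le n$ for all $\ell\le K+1$ and all offsets. The source {\em can be reliably sent} if, for some sequence of codes, the error probability tends to zero uniformly in the offsets.
\end{definition}

Put $H_\mS=H_\mS(U)=H(U_\mS|U_{\mSc})$.

\begin{definition}
A channel code is defined in the same way, with $U_\ell^n$ replaced by a message $M_\ell$ of $nR_\ell$ bits. A sequence of channel codes {\em achieves} $(R_1,\dots,R_K)$ if its error probability for independent uniform messages tends to zero uniformly in the offsets. {\em Separate coding succeeds} if the source is reliably sent by Slepian--Wolf codes \cite{SW} of some rates, followed by channel codes that achieve those rates. Otherwise it {\em fails}.
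\end{definition}

By the Slepian--Wolf converse, success requires an achievable rate vector with $R(\mS)\ge H_\mS$ for all $\mS$. Our negative results use only this fact.

\begin{definition}\label{def:price}
The {\em price of separation} $\Delta_K$ is the infimum of the numbers $\gamma\ge0$ with the following property. On every $K$-user TA-MARC, if $U$ can be reliably sent and $H_\mS(U')\le H_\mS(U)-\gamma$ for all $\mS$, then separate coding succeeds for $U'$.
\end{definition}

Let $a_\ell=|g_{\ell\sR}|^2$, $b_\ell=|g_{\ell\sD}|^2$ and $g_\ell=(g_{\ell\sR},g_{\ell\sD})^{\mathsf T}$ for $\ell\le K$. Let $r=|g_{(K+1)\sD}|^2$ and $\Gamma_\mS=\sum_{\ell\in\mS}g_\ell g_\ell^*$. Define
\begin{align*}
C_\sR(\mS)=\log(1+a(\mS)),\quad C_\sB(\mS)=\log\det(I_2+\Gamma_\mS),\quad C_\sD(\mS)=\log(1+r+b(\mS)).
\end{align*}
We call $C_\sB$ the broadcast cut and $C_\sD$ the multiple access cut. Note that $C_\sR\le C_\sB$. The gain conditions under which \cite{SKM} proves separation are
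\begin{align}\label{eq:gain}
a(\mS)\ge r+b(\mS)\quad\text{for all }\mS .
\end{align}

We need the strong entropy power inequality \cite[Theorem 2]{Courtade}, which we apply in real dimension $2n$. If $Y=X+G_v$ with $G_v$ independent of $(X,Q)$, and $X\to Y\to T$ is a Markov chain given $Q$, then
\begin{align}\label{eq:sepi}
\EP(Y|Q)\,2^{-I(X;T|Q)/n}\ \ge\ \EP(X|Q)\,2^{-I(Y;T|Q)/n}+v .
\end{align}

In the key lemma, $A_1$ is the wanted signal at the relay, $A_2$ is the interference, and $\omega$ measures how much noise the relay forwards. The forwarded noise and the entropy of the interference enter the bounds only through one number, $\nu$.

\begin{lemma}\label{lem:key}
Let $A_1,A_2,M,Z,Z_\sD$ be independent. Assume that $A_1,A_2\in\mathbb{C}^n$ and $M$ take finitely many values, that $\E\|A_1\|^2\le na$ and $\E\|A_2\|^2\le ns$, and that $Z,Z_\sD\sim\CN(0,I_n)$. Let $T=\varphi(A_1+A_2+Z,M)+Z_\sD$, where $\varphi$ is measurable and $\E\|T\|^2<\infty$. For $0<t<1$, put
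\begin{align*}
\rho=\tfrac1nI(A_1;T|A_2,M),\quad \omega=\tfrac1n\big[h(T|A_1,A_2,M)-h(Z_\sD)\big],\quad \nu=2^{-\omega}\,\EP(A_2+G_t).
\end{align*}
Then, for every $w>0$,
\begin{align}
(1-t)2^{\rho}&\le(1+a+s)\Big(1-\frac{\nu}{1+s}\Big),\label{eq:key1}\\
(1-t)2^{\rho}&\le\Big(1+\frac aw\Big)\Big(1-t+w-\frac{w\nu}{s+t+w}\Big).\label{eq:key2}
\end{align}
\end{lemma}

\begin{IEEEproof}
Split $Z=Z'+Z''$ into independent Gaussian vectors of variances $t$ and $1-t$ per coordinate. Put
\[
A=A_2+Z',\qquad X=A_1+A,\qquad Y=X+Z''.
\]
Let $Q$ be either $M$ or $(M,X+G_w)$. In both cases $Z''$ is independent of $(X,Q)$, and $X\to Y\to T$ is a Markov chain given $Q$. The conditional law of $T$ given $(A_1,A_2,Z',M,G_w)$ depends only on $(X,M)$. Hence
\begin{align*}
I(Y;T|Q)-I(X;T|Q)&=h(T|X,Q)-h(T|Y,Q)\\
&=h(T|A_1,A_2,Z',M)-h(Z_\sD)\ \le\ n\omega .
\end{align*}
Multiplying \eqref{eq:sepi} by $2^{I(X;T|Q)/n}$ now gives
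\begin{align}\label{eq:core}
(1-t)\,2^{I(X;T|Q)/n}\le \EP(Y|Q)-2^{-\omega}\EP(X|Q).
\end{align}

First take $Q=M$, which is independent of $(X,Y)$. We have $n\rho\le I(A_1,A_2;T|M)\le I(X;T|M)$. By data processing,
\[
h(Y)-h(X)=I(Z'';A_1+A+Z'')\le I(Z'';A+Z'')=h(A+Z'')-h(A).
\]
Since $\EP(A+Z'')\le1+s$, this gives $\EP(X)\ge\EP(Y)\EP(A)/(1+s)$. The right side of \eqref{eq:core} is therefore at most $\EP(Y)(1-\nu/(1+s))$. The second factor is positive because $\nu\le s+t$, and $\EP(Y)\le1+a+s$. This proves \eqref{eq:key1}.

Next take $Q=(M,X+G_w)$. Then
\begin{align*}
n\rho&\stackrel{\rm(a)}{\le} I(A_1;T,X+G_w|A_2,Z',M)\\
&=I(A_1;A_1+G_w)+I(A_1;T|Q,A_2,Z')\\
&\stackrel{\rm(b)}{\le} n\log(1+a/w)+I(A_1,A_2,Z';T|Q)\\
&=n\log(1+a/w)+I(X;T|Q),
\end{align*}
where (a) holds because $Z'$ is independent of $(A_1,A_2,M)$, and (b) uses the power bound on $A_1$ and the chain rule. Moreover, $\EP(Y|Q)\le\EP(Z''-G_w)=1-t+w$, and
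\[
h(X|Q)\ge h(X|Q,A_1)=h(A|A+G_w)=h(A)+h(G_w)-h(A+G_w).
\]
Thus $\EP(X|Q)\ge w\EP(A)/(s+t+w)$. Substituting these three estimates in \eqref{eq:core} proves \eqref{eq:key2}.
\end{IEEEproof}

We also need an elementary variant of the continuity of entropy in \cite{PW}.

\begin{lemma}\label{lem:pert}
Let $A,E\in\mathbb{C}^n$ be arbitrarily dependent, with $\E\|A\|^2<\infty$ and $\E\|E\|^2\le n\xi$. For every $u>0$,
\[
\EP(A+E)\le\big(1+\sqrt{\xi/u}\big)^2\,\EP(A+G_u).
\]
\end{lemma}

\begin{IEEEproof}
Let $v>0$, and let $G_u$ and $G_v$ be independent. By data processing and subadditivity of entropy,
\begin{align*}
h(A+E)-n\log\pi e(u+v)&\le I(A,E;A+E+G_u+G_v)\\
&\le I(A,E;A+G_u,E+G_v)\\
&\le h(A+G_u)-n\log\pi eu+n\log(1+\xi/v).
\end{align*}
So $\EP(A+E)\le(1+v/u)(1+\xi/v)\EP(A+G_u)$. Take $v=\sqrt{\xi u}$, or let $v\to0$ if $\xi=0$.
\end{IEEEproof}

\section{Converse}\label{sec:converse}

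The first converse applies to all joint codes.

\begin{lemma}\label{lem:cut}
If $U$ can be reliably sent, then $H_\mS\le\min\{C_\sB(\mS),C_\sD(\mS)\}$ for all $\mS$.
\end{lemma}

The bound $H_\mS\le C_\sD(\mS)$ is the converse of \cite[Section III]{SKM}. The bound $H_\mS\le C_\sB(\mS)$ follows from the same idea of averaging over the offsets, and is proved in the Appendix.

Our main converse applies to separate coding. For $K\ge2$ and positive parameters, let $\mM_K(a,s,c,b,r)$ be the TA-MARC
\begin{align*}
Y_\sR[i]&=\sqrt a\,X_1[i-d_1]+\sqrt s\,X_2[i-d_2]+\sqrt c\,\sum_{\ell=3}^KX_\ell[i-d_\ell]+Z_\sR[i],\\
Y_\sD[i]&=\sqrt b\,X_2[i-d_2]+\sqrt r\,X_{K+1}[i-d_{K+1}]+Z_\sD[i].
\end{align*}
The parameter $c$ plays no role when $K=2$.

\begin{lemma}\label{lem:outer}
Suppose that separate coding succeeds for $U$ on $\mM_K(a,s,c,b,r)$. Let $u>0$ be such that $t=s(1+r+u)/b<1$. Put $\rho=H_{\{1\}}$ and $\sigma=H_{[1,K]}$. Then $\rho\le\log(1+r)$, and \eqref{eq:key1} and \eqref{eq:key2} hold for every $w>0$ with
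\begin{align}\label{eq:nu}
\nu=\frac{s\,2^{\sigma}}{b\,\big(1+\sqrt{\xi/u}\big)^2},\qquad \xi=(1+r)\ln\frac{1+r}{2^{\rho}} .
\end{align}
\end{lemma}

\begin{IEEEproof}
Take channel codes that achieve rates with $R_1\ge\rho$ and $R([1,K])\ge\sigma$, and set all offsets to zero. The outputs after time $n-1$ are then independent noise and may be dropped. Put
\[
A_1=\sqrt aX_1,\quad A_2=\sqrt sX_2,\quad M=(M_3,\dots,M_K),\quad T=\sqrt rX_{K+1}+Z_\sD .
\]
The relay's word is a function of $A_1+A_2+Z_\sR$ and $M$, so Lemma \ref{lem:key} applies. Denote the quantities it defines by $\rho_n,\omega_n,\nu_n$, and let $\sigma_n=\frac1nI(M_1,\dots,M_K;Y_\sD)$. We have $Y_\sD=\sqrt bX_2+T$, and $T$ depends on $M_1,M_2$ only through $A_1,A_2$. Therefore
\begin{align}\label{eq:ident}
n\rho_n=I(M_1;Y_\sD|M_2,M),\qquad \EP(Y_\sD)=2^{\sigma_n+\omega_n}.
\end{align}
By Fano's inequality, $\rho_n\ge\rho-o(1)$ and $\sigma_n\ge\sigma-o(1)$.

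We first show that $T$ is close to a Gaussian vector independent of $M_2$. We have $\E\|T\|^2\le n(1+r)$ and
\[
h(T|M_2)\ge h(T|M_2,M)=n\rho_n+h(T|A_1,A_2,M)\ge n\rho_n+n\log\pi e .
\]
So the relative entropy of the law of $T$ given $M_2$ from $\CN(0,(1+r)I_n)$, in nats and averaged over $M_2$, is
\[
n\ln\pi(1+r)+\frac{\E\|T\|^2}{1+r}-(\ln2)\,h(T|M_2)\ \le\ n\ln\frac{1+r}{2^{\rho_n}} .
\]
In particular $\rho_n\le\log(1+r)$. Talagrand's inequality \cite{Talagrand} states that any law on $\mathbb{C}^n$ can be coupled to $\CN(0,vI_n)$ with mean squared distance at most $v$ times its relative entropy from $\CN(0,vI_n)$, in nats. We apply it for each value of $M_2$ and obtain $T=T_0+E$, where $T_0\sim\CN(0,(1+r)I_n)$ is independent of $M_2$ and
\[
\E\|E\|^2\le n\xi_n,\qquad \xi_n=(1+r)\ln\frac{1+r}{2^{\rho_n}} .
\]
Consequently,
\begin{align*}
2^{\sigma_n+\omega_n}&\stackrel{\rm(a)}{=}\EP(\sqrt bX_2+T_0+E)\\
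&\stackrel{\rm(b)}{\le}\big(1+\sqrt{\xi_n/u}\big)^2\,\EP(\sqrt bX_2+T_0+G_u)\\
&\stackrel{\rm(c)}{=}\big(1+\sqrt{\xi_n/u}\big)^2\,\frac bs\,\EP(A_2+G_t),
\end{align*}
where (a) is \eqref{eq:ident}, (b) is Lemma \ref{lem:pert}, and (c) follows by scaling, since $T_0$ is independent of $X_2$. Dividing by $2^{\omega_n}$ gives
\[
\nu_n\ge\frac{s\,2^{\sigma_n}}{b\,(1+\sqrt{\xi_n/u})^2}.
\]
Hence $\liminf\nu_n\ge\nu$. The right sides of \eqref{eq:key1} and \eqref{eq:key2} decrease in $\nu$, so letting $n\to\infty$ completes the proof.
\end{IEEEproof}

\begin{remark}
The proof uses only the zero offset vector and does not use the causality of the relay. Lemma \ref{lem:outer} therefore holds even if the separate scheme is given perfect synchronization and a noncausal relay.
\end{remark}

\section{Achievability}\label{sec:ach}

We give one separate scheme and two joint schemes. All use independent i.i.d.\ Gaussian codebooks, drawn afresh in each block, and the following conventions. We write $d=\dm$ and ignore rounding. A probability is {\em negligible} if it is $O(n^{-p})$ for every $p$, uniformly in the offsets.

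\begin{itemize}
\item {\em Preamble}: The first $K(d+1)$ symbols form $K$ equal slots. User $\ell$ sends one pulse of energy $\sqrt n$ at the start of slot $\ell$. If $a_\ell>0$, the position of the largest received modulus in that slot tells the relay $d_\ell$, except with probability at most $(d+1)e^{-a_\ell\sqrt n/4}$.

\item {\em Blocks and windows}: The remaining symbols form a fixed number of blocks of length $m+d$. Receivers use only the last $m$ time instants of a block, which we call its window. For all offsets, each transmitter contributes to the window a segment of its word for that block. The relay has seen the window before it starts its next word. For fixed offsets, the window is thus distributed as $m$ uses of the synchronous channel with i.i.d.\ codebooks.

\item {\em Power}: Codebook symbols have variance $1-\ep_0$, and a word of energy above $(1-\ep_0/2)(m+d)$ is replaced by zero. This enforces the power constraints for large $n$, and affects the intended words with negligible probability. All rate conditions below are strict and continuous in $\ep_0$, so we compute with $\ep_0=0$.

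\item {\em Fixing the code}: There are at most $(d+1)^{K+1}$ offset vectors. If the ensemble error probability is negligible, its sum over them tends to zero. Some realization of the codebooks and of any auxiliary randomness is then reliable for all offsets.
\end{itemize}

{\em Separate Coding}: For $q>0$, let $\Lambda_q=\mathrm{diag}(1/(1+q),1)$ and
\[
C_q(\mS)=\log\det(I_2+\Lambda_q\Gamma_\mS),\qquad F_q(\mS)=\min\big\{C_q(\mS),\ C_\sD(\mS)-\log(1+1/q)\big\}.
\]

\begin{lemma}\label{lem:sep}
If $H_\mS<F_q(\mS)$ for some $q>0$ and all $\mS$, then separate coding succeeds.
\end{lemma}

\begin{IEEEproof}
Let $P$ be the law of one use of the synchronous channel with independent $\CN(0,1)$ inputs, together with $\hat Y=Y_\sR+\hat Z$, where $\hat Z\sim\CN(0,q)$ is independent of the rest. Under $P$, we have $C_q(\mS)=I(X_\mS;\hat Y,Y_\sD|X_{\mSc},X_{K+1})$.

{\em Channel coding}: We show that all rates with $R(\mS)<F_q(\mS)$ for all $\mS$ are achievable. The scheme is noisy network coding \cite{LKEC}. We include the analysis because we need a negligible error probability.

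In block $j\in[1,B]$, user $\ell$ sends $x_{\ell,j}(M_\ell)$ and the relay sends $x_{K+1,j}(l_{j-1})$, where $l_0=1$. Let $J=I(Y_\sR;\hat Y)$. For each block the relay has $2^{m(J+\ep)}$ words $\hat y_j(l)$, drawn i.i.d.\ from the law of $\hat Y$. After seeing its window $y_\sR$, it draws $l_j$ with probability proportional to $P^m(y_\sR|\hat y_j(l_j))$.

By the soft covering lemma \cite[Section VII]{Cuff}, the expected total variation distance between the law of $y_\sR$ and the uniform mixture of the laws $P^m(\cdot|\hat y_j(l))$ is at most
\[
\Pr\{\imath>m(J+\ep/2)\}+2^{-m\ep/4},
\]
where $\imath$ is the information density of $m$ independent copies of $(Y_\sR,\hat Y)$. This is exponentially small. We may therefore assume that the $l_j$ are uniform, that the true tuple in each window has law $P^m$, and that all other codewords are independent of it, independently across blocks.

For $\alpha,\beta\in\{0,1\}$, let $P_{\mS\alpha\beta}$ be the law of $(X_1,\dots,X_{K+1},\hat Y,Y_\sD)$ obtained from $P$ by redrawing some entries independently from their marginals: $X_\mS$ always, $X_{K+1}$ if $\alpha=1$, and $\hat Y$ if $\beta=1$. Let $D_{\mS\alpha\beta}$ be the relative entropy of $P$ from $P_{\mS\alpha\beta}$ on this tuple. The destination accepts a candidate $(M_1',\dots,M_K',l_1',\dots,l_B')$ if, in every window and for every $(\mS,\alpha,\beta)$, its log-likelihood ratio of $P$ to $P_{\mS\alpha\beta}$ is at least $m(D_{\mS\alpha\beta}-\ep)$. It outputs the messages of any accepted candidate. By Chernoff's bound, the true candidate is rejected with negligible probability.

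Consider a candidate whose wrong messages are exactly those in $\mS$. Let $\beta_j$ indicate that $l_j'\ne l_j$, with $\beta_0=0$. Its tuple in window $j$ has law $P^m_{\mS\beta_{j-1}\beta_j}$, independently across $j$. By Markov's inequality, it passes that window with probability at most $2^{-m(D_{\mS\beta_{j-1}\beta_j}-\ep)}$. Put $e(\alpha,\beta)=D_{\mS\alpha\beta}-\beta J$ and $\psi=I(X_{K+1};Y_\sD|X_{\mSc})$. Since $I(\hat Y;X_1,\dots,X_{K+1},Y_\sD)=J-\log(1+1/q)$, the chain rule gives
\begin{align*}
e(0,0)&=C_q(\mS), & e(1,1)&=C_\sD(\mS)-\log(1+1/q),\\
e(1,0)&\ge C_q(\mS)+\psi, & e(0,1)&=C_\sD(\mS)-\log(1+1/q)-\psi .
\end{align*}
Thus $e(\alpha,\beta)\ge F_q(\mS)+(\alpha-\beta)\psi$, and so $\sum_je(\beta_{j-1},\beta_j)\ge BF_q(\mS)-\psi$. There are $2^B$ patterns $(\beta_j)$, each with at most $2^{nR(\mS)+m(J+\ep)\sum_j\beta_j}$ candidates. The probability of accepting one of them is at most
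\[
2^B\,2^{\,nR(\mS)-m(BF_q(\mS)-\psi-2B\ep)}.
\]
Since $mB/n\to1$, this is negligible for large $B$ and small $\ep$. The bound holds for every message tuple. We may therefore fix a code that is reliable both for uniform messages and for the indices of a given Slepian--Wolf code.

{\em Source coding}: It remains to find achievable rates with $R(\mS)>H_\mS$. Suppose first that $r\ge1/q$, and let $f=F_q$. The defining formula then gives $f(\emptyset)=0$. The inputs are independent, so $C_q$ and $C_\sD$ are submodular. For the same reason, for all subsets $\mS,\mathcal T$ of $[1,K]$,
\begin{align*}
C_q(\mS)-C_q(\mS\cap\mathcal T)&=I(X_{\mS\setminus\mathcal T};\hat Y,Y_\sD|X_{\mSc},X_{K+1})\\
&\ge I(X_{\mS\setminus\mathcal T};Y_\sD|X_{(\mS\cup\mathcal T)^c})=C_\sD(\mS\cup\mathcal T)-C_\sD(\mathcal T).
\end{align*}
This covers the case in which the minima defining $f(\mS)$ and $f(\mathcal T)$ are attained by different terms. Hence $f$ is submodular. If instead $r<1/q$, let $f(\mS)=\log(1+b(\mS))$. This function is submodular, vanishes on $\emptyset$, and is at least $F_q(\mS)$. It is also the limit of $F_{q'}(\mS)$ as $q'\to\infty$.

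In both cases $H_\mS<f(\mS)$, and the channel coding step applies to all rates with $R(\mS)<f(\mS)$. The function $H_\mS$ is supermodular and vanishes on $\emptyset$. Frank's sandwich theorem \cite{Frank} states that if a supermodular function lies below a submodular function and both vanish on $\emptyset$, then some additive function lies between them. Apply it to $H_\mS+\ep|\mS|$ and $f(\mS)-\ep|\mS|$ with small $\ep>0$. The resulting rates satisfy $H_\mS<R(\mS)<f(\mS)$, and the Slepian--Wolf theorem completes the proof.
\end{IEEEproof}

{\em Joint Coding with Full Decoding at the Relay}: The next scheme is block Markov coding with backward decoding, as in \cite{SKM}, but its codewords are indexed by source sequences. Schemes of this kind are known for synchronous channels \cite{Tuncel,MDG1}. The relay and the destination no longer have to agree on one rate vector.

\begin{lemma}\label{lem:joint}
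If $H_\mS<\min\{C_\sR(\mS),C_\sD(\mS)\}$ for all $\mS$, then $U$ can be reliably sent.
\end{lemma}

\begin{IEEEproof}
The hypothesis forces $a_\ell>0$, so the relay learns $d_1,\dots,d_K$ from the preamble. Split the source into segments $u^{(1)},\dots,u^{(B)}$ of $k=n/B$ letters, and let $u^{(0)}$ and $u^{(B+1)}$ be fixed. In block $j\in[1,B+1]$, user $\ell$ sends $x_{\ell,j}(u_\ell^{(j-1)},u_\ell^{(j)})$, and the relay sends $x_{K+1,j}(u^{(j-1)})$ using its own estimate. The relay decodes $u^{(j)}$ from window $j$, knowing $u^{(j-1)}$. The destination works backward and decodes $u^{(j-1)}$ from window $j$, knowing $u^{(j)}$. It suffices to bound the error of each step when the earlier decisions are replaced by the true values.

A receiver accepts a candidate segment if it is weakly $\ep$-typical and if, for every $\mS$, its codewords and the window $y$ satisfy
\[
\log\frac{p(y\,|\,\text{all inputs})}{p(y\,|\,\text{inputs of the users in }\mSc)}\ \ge\ k(H_\mS+3\ep).
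\]
The densities are those induced by independent Gaussian inputs. For the true segment, the left side is a sum of $m$ i.i.d.\ terms, with mean $C_\sR(\mS)$ at the relay and $C_\sD(\mS)$ at the destination. Since $m/k\to B/(B+1)$, the true segment is rejected with negligible probability for large $B$ and small $\ep$.

Now let a candidate differ from the true segment exactly in the components in $\mS$. Its codewords for the users in $\mS$, and at the destination also its codeword for the relay, are independent of $y$ and of the remaining inputs. The likelihood ratio for $\mS$ thus has mean one, and the candidate is accepted with probability at most $2^{-k(H_\mS+3\ep)}$. There are at most $2^{k(H_\mS+2\ep)}$ typical candidates of this kind, so the error probability is negligible.
\end{IEEEproof}

{\em Joint Coding with Time Reversal}: With two users, the relay need not decode the interference. The sum of a word and its time reversal is symmetric about some instant, whatever their relative offset, and so occupies only half of the dimensions. Time reversal has been used in a related way for transmit diversity over dispersive channels \cite{LP}.

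\begin{lemma}\label{lem:rev}
Let $a\le2s$, and let $U_1=(V,W)$ and $U_2=W$ with $V,W$ independent. This source can be reliably sent over $\mM_2(a,s,c,b,r)$ if
\[
H(V)<\min\Big\{\log(1+r),\ \frac a{4s}\log(1+s)\Big\},\qquad H(W)<\log\Big(1+\frac b{1+r}\Big).
\]
\end{lemma}

\begin{IEEEproof}
Compress $V^n$ and $W^n$ at rates slightly above their entropies. Both users obtain the same index for $W^n$. Split each index into $B$ parts, and use $B+1$ blocks with $B$ large. We count time from the start of the current block, and put $k=am/(2s)\le m$. In block $j\le B$, user 2 sends a codeword $x_2$ for the $j$th part of the index of $W^n$. User 1 selects a codeword $v$ for the $j$th part of the index of $V^n$ and sends
\[
x_1[i]=\sqrt{s/a}\,\big(v[i]+x_2[k-1-i]\big),\qquad 0\le i<k .
\]
It is silent for the rest of the block, so its expected energy is $2ks/a=m$. For $d\le i<k$,
\[
Y_\sR[i]=\sqrt s\,\big(v[i-d_1]+x_2[k-1-i+d_1]+x_2[i-d_2]\big)+Z_\sR[i].
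\]
The map $i\mapsto i'=k-1+d_1+d_2-i$ exchanges the two terms containing $x_2$. For $2d\le i<(k-1)/2$, the pairs $\{i,i'\}$ are disjoint and lie in $[d,k-1]$. The relay knows $d_1$ and $d_2$ from the preamble and forms
\[
Y_\sR[i]-Y_\sR[i']=\sqrt s\,\big(v[i-d_1]-v[i'-d_1]\big)+Z_\sR[i]-Z_\sR[i'].
\]
These are $am/(4s)-o(n)$ uses of a Gaussian channel with signal-to-noise ratio $s$ and an i.i.d.\ Gaussian codebook. The relay therefore decodes the $j$th part of the index of $V^n$ with negligible error probability. It sends a codeword for this part in block $j+1$.

In each window, the destination decodes $x_2$ while treating the relay's independent Gaussian word as noise. It then subtracts $x_2$ and decodes the relay's word. The two signal-to-noise ratios are $b/(1+r)$ and $r$, so both steps have negligible error probability.
\end{IEEEproof}

\section{Separation Theorems}\label{sec:thms}

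We now combine the two previous sections.

\begin{theorem}\label{thm:main}
{\em Exact margins for separation}: Let $\lambda,\delta\ge0$.
\begin{enumerate}
\item Suppose that $2^{-\lambda}+2^{-\delta}\le1$. On every TA-MARC, separate coding succeeds for every source with
\[
H_\mS<\min\{C_\sB(\mS)-\lambda,\ C_\sD(\mS)-\delta\}\quad\text{for all }\mS .
\]
\item Suppose that $2^{-\lambda}+2^{-\delta}>1$ and $K\ge3$. There are a $K$-user TA-MARC and a source satisfying the stronger conditions
\begin{align}\label{eq:margin}
H_\mS<\min\{C_\sR(\mS)-\lambda,\ C_\sD(\mS)-\delta\}\quad\text{for all }\mS,
\end{align}
such that the source can be reliably sent but separate coding fails. The source may be chosen to have a strictly positive probability mass function.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
1) The hypothesis gives $\lambda>0$. With $q=2^\lambda-1$, we have $\log(1+1/q)=-\log(1-2^{-\lambda})\le\delta$. Also,
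\[
\det(I_2+\Lambda_q\Gamma_\mS)=\frac{\det(\Lambda_q^{-1}+\Gamma_\mS)}{1+q}\ge2^{-\lambda}\det(I_2+\Gamma_\mS).
\]
Hence $H_\mS<F_q(\mS)$, and Lemma \ref{lem:sep} applies.

2) For large $x$, consider $\mM_K(a,s,c,b,r)$ with
\begin{align}\label{eq:params}
a=s=x^2,\qquad r=2^{\delta+K}x^2,\qquad b=x^6,\qquad c=2^\lambda x^6 .
\end{align}
Let $V$ and $W$ be independent, with $H(V)=\log a-\lambda$ and $H(V)+H(W)=\log b-\delta$. Put $U_1=(V,W)$ and $U_2=\dots=U_K=W$.

For $\mS=[1,K]$, we have $H_\mS=\log b-\delta$, $C_\sR(\mS)>\log c$ and $C_\sD(\mS)>\log b$. For every other $\mS$, we have $H_\mS\le H(V)$, $C_\sR(\mS)>\log a$ and $C_\sD(\mS)>\log r$. So \eqref{eq:margin} holds, and by Lemma \ref{lem:joint} the source can be reliably sent.

Now apply Lemma \ref{lem:outer} with $u=x^3$ and $w=x$. Here $2^\rho=2^{-\lambda}a$ and $2^\sigma=2^{-\delta}b$. As $x\to\infty$, we have $t=O(1/x)$ and $\xi=O(x^2)$, so \eqref{eq:nu} gives $\nu/(s+t+w)\to2^{-\delta}$. After division by $a$, inequality \eqref{eq:key2} reads
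\[
(1-t)2^{-\lambda}\le\Big(1+\frac1x\Big)\Big(1+\frac{1-t}x-\frac\nu{s+t+w}\Big).
\]
The left side tends to $2^{-\lambda}$. The right side tends to $1-2^{-\delta}$, which is smaller. Hence separate coding fails for all large $x$.

Finally, fix such an $x$. Both \eqref{eq:margin} and the violation of \eqref{eq:key2} are strict inequalities between continuous functions of the source distribution. They persist when the distribution is mixed with a small multiple of the uniform distribution on the product alphabet.
\end{IEEEproof}

The last assertion shows that the failure does not require the sources to have a common part.

\begin{remark}
Separation also fails at moderate gains. On $\mM_3(3,3,6000,6000,3)$, take the source above with $V$ uniform on $3$ letters and $W$ uniform on $2000$ letters. Lemma \ref{lem:joint} applies. With $u=196$, we get $t=0.1$, $\xi=4\ln(4/3)$ and $\nu>2.58$. The left side of \eqref{eq:key1} is $2.7$, and its right side is below $2.49$.
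\end{remark}

\begin{corollary}\label{cor:bit}
The price of separation satisfies $\Delta_K\le1$ for every $K$, and $\Delta_K=1$ for every $K\ge3$.
\end{corollary}

\begin{IEEEproof}
Every $\gamma>1$ has the property in Definition \ref{def:price}, by Lemma \ref{lem:cut} and the first part of Theorem \ref{thm:main} with $\lambda=\delta=1$.

Let $0\le\gamma<1$ and $K\ge3$. Take the channel \eqref{eq:params} with $\lambda=\delta=\gamma$ and $x$ large, and let $U'=((V,W),W,\dots,W)$ be the source for which separate coding was shown to fail. Define $U_\ell=(V_\ell,W_0)$, where $V_1,\dots,V_K,W_0$ are independent and
\[
H(V_1)=\log a,\qquad H(V_2)=\dots=H(V_K)=\gamma,\qquad H(U_1,\dots,U_K)=\log b .
\]
For $\mS\ne[1,K]$, we have $H_\mS(U)=\sum_{\ell\in\mS}H(V_\ell)$. Hence $H_\mS(U')\le H_\mS(U)-\gamma$ for all $\mS$.

It remains to check that $U$ satisfies the hypothesis of Lemma \ref{lem:joint}. The bound by $C_\sD$ is clear for $\mS=[1,K]$, and otherwise $H_\mS(U)<\log a+K\le\log r$. If $\mS$ contains some $\ell\ge3$, then $C_\sR(\mS)>\log b\ge H_\mS(U)$. For the remaining sets $\{1\}$, $\{2\}$ and $\{1,2\}$, we have $\log a<\log(1+a)$, $\gamma<\log(1+a)$ and $\log a+\gamma<\log(1+2a)$.
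\end{IEEEproof}

\begin{corollary}\label{cor:power}
{\em Price in power}:
\begin{enumerate}
\item Let $r>0$ and $H_\mS<\min\{C_\sB(\mS),C_\sD(\mS)\}$ for all $\mS$. Then separate coding succeeds after all $K+1$ powers are multiplied by $L=1+\sqrt{1+1/r}$.
\item Let $1\le L<2$ and $K\ge3$. There are $K$-user channels with arbitrarily large $r$, and sources that can be reliably sent over them, for which separate coding fails even after all $K+1$ powers are multiplied by $L$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
1) Apply Lemma \ref{lem:sep} to the boosted channel with $q=L-1$. In terms of the original gains, the first term of $F_q$ is $\log\det(I_2+\mathrm{diag}(1,L)\Gamma_\mS)\ge C_\sB(\mS)$. With $y=r+b(\mS)$, the second term is $\log[(1+Ly)(L-1)/L]$. It is at least $\log(1+y)$ because $L(L-2)y=y/r\ge1$.

2) Take the example \eqref{eq:params} with $\lambda=\delta=\log L$ as the boosted channel. Since $\log(1+y)-\log L\le\log(1+y/L)$ for $y\ge0$, condition \eqref{eq:margin} and Lemma \ref{lem:joint} show that the source can be reliably sent with all powers divided by $L$.
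\end{IEEEproof}

The channels \eqref{eq:params} are far from satisfying \eqref{eq:gain}. The last theorem shows that separation also fails arbitrarily close to \eqref{eq:gain}, and with only two users.

\begin{theorem}\label{thm:two}
{\em Sharpness of the gain conditions}: For every $\theta\in(0,1)$, there is a two-user TA-MARC with
\begin{align}\label{eq:theta}
a(\mS)\ge\theta\,\big(r+b(\mS)\big)\quad\text{for all }\mS,
\end{align}
and a source that can be reliably sent over it, for which separate coding fails.
\end{theorem}

\begin{IEEEproof}
Choose $r\in(0,1)$ with $\theta(1+r)<1$. Put $s=\theta(r+b)$ and $a=rs/2$, and take $b$ so large that
\[
t_0=\frac{s(1+r)}b<1,\qquad s\ge2,\qquad \frac r8\log(1+s)\ge\log(1+r).
\]
Since $a\ge r$, the channel $\mM_2(a,s,c,b,r)$ satisfies \eqref{eq:theta}. Let $U_1=(V,W)$ and $U_2=W$, with $V,W$ independent and
\[
H(V)=\log(1+r)-\ep,\qquad H(W)=\log\Big(1+\frac b{1+r}\Big)-\ep .
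\]
By Lemma \ref{lem:rev}, this source can be reliably sent for every small $\ep>0$.

Suppose that separate coding succeeds along a sequence $\ep\to0$. Fix $u>0$ so small that $t=t_0+su/b<1$. In Lemma \ref{lem:outer}, we then have $2^\rho\to1+r$, $\xi\to0$ and $\nu\to s(1+r+b)/b=s+t_0$. Hence \eqref{eq:key1} gives
\[
(1-t)(1+r)\le(1+a+s)\,\frac{1-t_0}{1+s}.
\]
Letting $u\to0$, we obtain $r\le a/(1+s)<r/2$, a contradiction. So separate coding fails for all small $\ep$.
\end{IEEEproof}

\section{Conclusion}\label{sec:concl}

Time asynchronism with $\dm\to\infty$ and $\dm/n\to0$ limits the loss of separate coding on the Gaussian MARC to one bit per complex channel use, for any number of users and any gains. With three or more users this constant is exact in the worst case, and it is approached along a family of channels with growing gains. With two users, separation already fails under an arbitrarily small relaxation of the gain conditions of \cite{SKM}. We have not determined $\Delta_2$, and our two bounds on the price in power meet only as $r\to\infty$.

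\appendix[The Broadcast Cut]

Write $d=\dm$, $n'=n+d$ and $\eta=(d+1)^{-1/2}$. Let the offsets $D_1,\dots,D_{K+1}$ be independent and uniform on $\{0,\dots,d\}$, and independent of the sources and noises. Let $\tilde X_\ell\in\mathbb{C}^{n'}$ be the delayed word of user $\ell$, padded with zeros, and put
\[
Y[i]=\sum_{\ell\in\mS}g_\ell\tilde X_\ell[i]+(Z_\sR[i],Z_\sD[i])^{\mathsf T},\qquad 0\le i<n'.
\]
From $Y$, $U_{\mSc}^n$ and the offsets, one can compute $Y_\sR$, then the relay's word, and then $Y_\sD$. Fano's inequality therefore gives
\begin{align}\label{eq:fano}
nH_\mS\le h(Y)-2n'\log\pi e+o(n).
\end{align}

Let $\Phi$ be the average of the $d+1$ delay matrices of size $n'\times n$. Each column of $\Phi$ has $d+1$ entries equal to $1/(d+1)$ and no other nonzero entries, so $\mathrm{tr}\,\Phi\Phi^*=\eta^2n$. Let $e_1,\dots,e_{n'}$ be an orthonormal eigenbasis of $\Phi\Phi^*$, ordered so that exactly the first $p$ eigenvalues exceed $\eta$. Then $p\le\eta n$. Put $\chi_j=(e_j^*\tilde X_\ell)_{\ell\in\mS}$.

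Given the sources, the vectors $\tilde X_\ell$ are independent with means $\Phi X_\ell$. For $\ell\ne\ell'$, the $(\ell,\ell')$ entry of $\sum_{j>p}\E\chi_j\chi_j^*$ therefore has modulus
\[
\Big|\E\sum_{j>p}(e_j^*\Phi X_\ell)\overline{(e_j^*\Phi X_{\ell'})}\Big|\le\eta\,\E\big[\|X_\ell\|\,\|X_{\ell'}\|\big]\le\eta n .
\]
The diagonal entries are at most $n$, so $\sum_{j>p}\E\chi_j\chi_j^*\preceq n(1+K\eta)I$. Bounding by the trace, we also have $\sum_{j\le p}\E\chi_j\chi_j^*\preceq nKI$.

Expand both components of $Y$ in the basis $(e_j)$. This preserves entropy and the law of the noise. Subadditivity of entropy, the Gaussian maximum entropy bound and the concavity of $\log\det$ give
\[
h(Y)-2n'\log\pi e\le(n'-p)\log\det\Big(I_2+\frac{n(1+K\eta)}{n'-p}\Gamma_\mS\Big)+p\log\det\Big(I_2+\frac{nK}p\Gamma_\mS\Big),
\]
where the last term is zero if $p=0$. Since $\eta\to0$, $p/n\to0$ and $n'/n\to1$, the right side is $nC_\sB(\mS)+o(n)$. Together with \eqref{eq:fano}, this proves $H_\mS\le C_\sB(\mS)$.

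\end{document}
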